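# Tight Approximation Ratios for the Multiple Knapsack Problem with Grouped Items

Claude

*Autonomous unpublished manuscript*

In the multiple knapsack problem with grouped items, a group earns its reward only if all of its items are packed. We consider equal knapsacks, whose number is part of the input, when no group weighs more than a fixed fraction $\delta\le 2/3$ of the total capacity. We give a polynomial time algorithm that respects all capacities and has ratio arbitrarily close to $\kappa/(\kappa+1)$, where $\kappa=\min\{\lfloor 2/(3\delta)\rfloor,\lceil 1/(2\delta)\rceil+1\}$. This ratio is best possible for every such $\delta$ under the Exponential Time Hypothesis, and for $\delta>1/12$ unless $\mathcal P=\mathcal{NP}$. In quasi-polynomial time, $\kappa$ can be replaced with $\lfloor 2/(3\delta)\rfloor$, which is best possible unless $\mathcal{NP}$ has quasi-polynomial time algorithms. The two ratios differ for all $\delta\le 1/18$.

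## 1 Introduction

This paper determines how well the *Multiple Knapsack Problem with Grouped Items* (GMKP) with equal capacities can be approximated, as a function of the weight of its heaviest group. The items of a GMKP instance are divided into groups. A group pays its reward when every one of its items is placed in some knapsack, and the goal is the largest total reward.

Castillo-Zunino and Keskinocak (2020) use GMKP to model patient scheduling, with days as knapsacks and the sessions of one treatment as a group. Their bi-criteria algorithms reach the optimal reward by exceeding capacities. For the case where overtime is forbidden, they give a heuristic without a performance guarantee. We ask how much reward an efficient algorithm must give up in that case.

When each group has one item, there is a polynomial time approximation scheme (Chekuri and Khanna, 2005). Adany et al. (2016) studied a grouped problem in which the items of a group must go to different knapsacks. The closest work is by Chen and Zhang (2018), who considered equal knapsacks and groups weighing at most a fraction $\delta$ of the total capacity. They ruled out constant ratios for $\delta>2/3$ and gave algorithms and hardness bounds for smaller $\delta$. The value $1/2$ for $1/3<\delta\le 2/3$ appears in their work. For $\delta\le 1/3$, with the number of knapsacks part of the input, the best ratio has to our knowledge remained open.

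We find this ratio for every $\delta\le 2/3$, assuming the *Exponential Time Hypothesis* (ETH). It is set by two obstacles.

- **Assigning items.** Once the selected groups weigh more than $2/3$ of the total capacity, packing them is $\mathcal{NP}$-hard. This can force the loss of one group out of $\lfloor 2/(3\delta)\rfloor+1$.
- **Selecting groups.** With items slightly heavier than half a knapsack, $\lceil 1/(2\delta)\rceil$ groups can leave gaps for which choosing the other groups is hard. This choice can be approximated in quasi-polynomial time, but under ETH not in polynomial time.

We prove that there is no further obstacle. The main new step is a dichotomy. Each valuable group of an optimal solution either lies in a list of logarithmic size, or belongs to a set that has a substitute outside the solution. The list can be searched exhaustively. The substitute recovers part of the reward lost by removing a heavy group, and it recovers exactly enough to match the hardness bound.

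Several tools come from earlier work. Selecting groups under superadditive inequalities before assigning items follows Castillo-Zunino and Keskinocak (2020); in bin packing these inequalities come from dual feasible functions (Fekete and Schepers, 2001). The role of $2/3$, the idea of sacrificing a group to ease packing, and the form of our $\mathcal{NP}$-hardness example follow Chen and Zhang (2018). We also use linear grouping (Fernandez de la Vega and Lueker, 1981), grouping of fractional solutions (Fairstein et al., 2021), and enumeration followed by rounding a basic solution (Frieze and Clarke, 1984). Our ETH reduction encodes the consistency graph of Feige et al. (1996).

Sections 2 and 3 define the problem and summarize the guarantees. Sections 4 and 5 give two subroutines, which Sections 6 and 7 turn into the approximation algorithms. Section 8 treats special cases, and Section 9 concludes. The hardness proofs are in Appendix A.

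## 2 GMKP Definition and IP Model

There are $m$ knapsacks of capacity 1 and $n$ items of rational weights $1\ge w_1\ge\dots\ge w_n>0$. The items are partitioned into groups indexed by $K$. Item $j$ belongs to group $l(j)$, and group $l$ has reward $p_l>0$. We assume $m\le n$, since otherwise everything fits.

**Definition 1.** The optimal reward is the value of the integer program

$$
v^*=\max\Big\{\sum_{l\in K}p_lz_l:\ \sum_{j}w_jx_{ij}\le 1\ \ \forall i,\quad \sum_i x_{ij}=z_{l(j)}\ \ \forall j,\quad x,z\text{ binary}\Big\}.
$$

A set of groups is **feasible** if its items fit in the knapsacks. Throughout, $S$ is a fixed feasible set of reward $v^*$.

We identify sets of groups with their 0/1 vectors. For $z\in\mathbb R^K_{\ge0}$ and a function $f$, write

$$
p(z)=\sum_l p_lz_l,\qquad w(z)=\sum_j w_jz_{l(j)},\qquad f(z)=\sum_j f(w_j)z_{l(j)},\qquad C_z(t)=\sum_{j\le t}z_{l(j)}.
$$

The last three notations also apply to sets of items. For a set $X$ of items and a set $T$ of groups, $w_X(T)$ is the weight of the items of $T$ that lie in $X$. A **prefix** of $T$ consists of its first items in index order, hence its heaviest ones.

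We use two elementary facts.

- **Summation by parts.** If $f\ge 0$ is nondecreasing, then $\sum_{j\le t}f(w_j)z_{l(j)}$ is a nonnegative combination of $C_z(1),\dots,C_z(t)$. The coefficients do not depend on $z$ and add up to $f(w_1)$.
- **Bundling.** If nonnegative numbers smaller than $y$ add up to at least $2ry$, they contain $r$ disjoint bundles of sum at least $y$ each. Indeed, a minimal bundle has sum less than $2y$.

## 3 δ-GMKP Definition and Approximation Algorithms

**Definition 2.** For fixed $0<\delta\le 2/3$, **δ-GMKP** is GMKP restricted to instances in which each group weighs at most $\delta m$. An **α-approximation algorithm** returns an assignment that respects all capacities and has reward at least $\alpha v^*$. Let

$$
a=\Big\lfloor\frac{2}{3\delta}\Big\rfloor,\qquad b=\Big\lceil\frac1{2\delta}\Big\rceil,\qquad \kappa=\min\{a,b+1\}.
$$

Table 1 lists the results. Each ratio can be approached arbitrarily closely, and cannot be exceeded under the assumptions in Theorems 1 and 2.

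**Table 1: Summary of the best ratios for δ-GMKP**

| $\delta$ | Polynomial time (Theorem 2) | Quasi-polynomial time (Theorem 1) |
|---|---|---|
| any | $\kappa/(\kappa+1)$ | $a/(a+1)$ |
| $(1/3,\,2/3]$ | $1/2$ | $1/2$ |
| $(2/9,\,1/3]$ | $2/3$ | $2/3$ |
| $(1/6,\,2/9]$ | $3/4$ | $3/4$ |
| $1/12$ | $7/8$ | $8/9$ |
| $1/30$ | $16/17$ | $20/21$ |
| $\delta\to0$ | $1-2\delta+O(\delta^2)$ | $1-\tfrac32\delta+O(\delta^2)$ |

**Constants.** Fix a rational $0<\epsilon<1$, and let $\Delta=1/2-(b-1)\delta$, so that $0<\Delta\le\delta$. Choose a rational $\gamma$ and define $\lambda,\eta$ by

$$
0<\gamma\le\frac{\epsilon\Delta}{100},\qquad \lambda=\frac{\epsilon\gamma}{144(a+1)},\qquad \eta=\frac{\epsilon\gamma\lambda}{96}.
$$

Items of weight at most $\eta$ are **tiny**. The other items are $1,\dots,n'$. Constants in $O(\cdot)$ may depend on $\delta$ and $\epsilon$. Sections 4–7 assume $m\ge m_0$, where $m_0=m_0(\delta,\epsilon)$ is large enough that the multiples of $m$ below absorb additive terms of order $\log^2m$. Section 8.1 handles $m<m_0$.

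**Group selection.** Let $\mathcal F$ be the set of functions $f:[0,1]\to[0,1]$ with $f(x)+f(y)\le f(x+y)$ whenever $x+y\le1$. These functions are nondecreasing and include the identity. Since $f(y)\ge\lfloor y/x\rfloor f(x)$, they satisfy

$$
\frac{f(y)}{y}\ge\frac{f(x)}{2x}\qquad\text{for }0<x\le y\le 1. \tag{1}
$$

Define $\Phi(z)=\sup_{f\in\mathcal F}f(z)$. A set of items that fits in $r$ knapsacks has $\Phi\le r$.

Karmarkar and Karp (1982) pack any set of items, in polynomial time, into $L+O(\log^2(L+2))$ knapsacks, where $L$ is the value of its configuration linear program. We have $L\le\Phi$. To see this, take an optimal dual solution and let $f(x)$ be the largest dual value of a multiset of items weighing at most $x$. Then $f\in\mathcal F$, and $f(w_j)$ is at least the dual value of item $j$.

**Item assignment.** Besides that algorithm, we use two standard rules.

**Lemma 1.** *Suppose some items are already packed, each remaining item weighs at most $x$, and all of them together weigh at most $(1-x)m$. Then the remaining items can be added greedily.*

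*Proof of Lemma 1:* While an item remains, some knapsack has load below $1-x$. ∎

**Lemma 2.** *A set $X$ of items fits in $r$ knapsacks, with at most two items in each, if and only if*

$$
|X|\le 2r\qquad\text{and}\qquad C_X(t)+C_X(t')\le 2r\ \text{ whenever }w_t+w_{t'}>1. \tag{2}
$$

*It suffices to check $t,t'\in X$, and the assignment can be found in polynomial time.*

*Proof of Lemma 2:* Let $t\le t'$. A knapsack with items $j\le j'$ contributes more than 2 to $C_X(t)+C_X(t')$ only if $j\le t$ and $j'\le t'$, and then it is overloaded. Conversely, for $i\le r$, place the $i$th and $(2r+1-i)$th items of $X$ in knapsack $i$, whenever they exist. If such items $t,t'$ did not fit, then $C_X(t)+C_X(t')=2r+1$ would violate (2). ∎

> **Algorithm 1: Enumeration of few groups**
>
> For each set of at most $a$ groups, try to assign its items heavier than $1/3$ by Lemma 2, and add the others greedily. Return the best feasible result.

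A set of at most $a$ groups weighs at most $2m/3$. By Lemmas 1 and 2, Algorithm 1 packs every such set that is feasible.

## 4 DP Based Algorithm for Selections with Spare Knapsacks

Let $D=\lceil2/\eta^2\rceil+3$.

**Definition 3.** A **grid** is a partition of $\{1,\dots,n'\}$ into $D-2$ intervals, possibly empty. It is **adapted** if each interval contains at most $\eta m$ items of $S$. Given a grid, the **profile** $\pi_l\in\mathbb Z^D_{\ge0}$ of group $l$ lists

- the number of its items in each interval;
- $\lceil n\cdot(\text{weight of its tiny items})\rceil$;
- the number 1.

We write $\pi(z)=\sum_l\pi_lz_l$.

An adapted grid exists, because $S$ has at most $m/\eta$ non-tiny items and $\lfloor\eta m\rfloor\ge\eta m/2$. There are $n^{O(1)}$ grids, and sets of groups have $n^{O(1)}$ possible profiles.

For $K'\subseteq K$, let $\mathrm{Best}(K',\pi)$ be a subset of $K'$ of largest reward among those with profile exactly $\pi$. The usual knapsack *dynamic program* (DP), with profiles as states and a fixed tie-breaking rule, finds it in polynomial time or reports that none exists.

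> **Algorithm 2: DP based algorithm**
>
> For each grid and each profile $\pi$:
>
> 1. **Group selection:** compute $\mathrm{Best}(K,\pi)$.
> 2. **Item assignment:** pack its non-tiny items by the Karmarkar–Karp algorithm, and add its tiny items greedily.
>
> Return the best result that fits in $m$ knapsacks.

**Lemma 3.** *Fix an adapted grid. Let $z$ be supported on $S$, with entries in $[0,2]$ and $\Phi(z)\le(1-4\eta)m$. If a set $T\subseteq K$ has $\pi(T)\le\pi(z)$, then Algorithm 2 returns a reward of at least $p(T)$.*

*Proof of Lemma 3:* Let $T'=\mathrm{Best}(K,\pi(T))$, so $p(T')\ge p(T)$. In each interval, the item count of $T'$ is at most that of $z$, which is at most $2\eta m$. Hence $C_{T'}(t)\le C_z(t)+2\eta m$ for all $t\le n'$.

By summation by parts, for every $f\in\mathcal F$ the non-tiny items of $T'$ have value at most that of the non-tiny items of $z$ plus $2\eta m$. They therefore have $\Phi\le(1-2\eta)m$, and the Karmarkar–Karp algorithm packs them in $m$ knapsacks.

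The tiny items of $T'$ outweigh those of $z$ by at most $\sum_lz_l/n\le2$. Thus $w(T')\le w(z)+2\eta m+2\le(1-\eta)m$, and Lemma 1 applies. ∎

## 5 LP Based Algorithm for Roomy Selections

Algorithm 2 relies on entire knapsacks being spare. This section needs only spare thirds of knapsacks, but the valuable groups must be supplied as input.

**Definition 4.** A set of groups is **roomy** if it has a feasible assignment in which at least $\lambda m/4$ knapsacks have free capacity at least $1/3$.

**Definition 5.** A **layout** designates some knapsacks as **pair knapsacks**, and divides each other knapsack into **slots** of total size at most 1. A set of groups **conforms** to the layout if its non-tiny items can be assigned so that

- each slot holds at most one item, no heavier than the size of the slot;
- each pair knapsack holds at most two items, of total weight at most 1.

**Lemma 4.** *One can list $n^{O(1)}$ layouts in polynomial time so that every roomy set conforms to one of them.*

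*Proof of Lemma 4:* Take an assignment as in Definition 4 and delete the tiny items. Call a remaining item *large* if it is heavier than $1/3$, and *medium* otherwise. Let $r=\lfloor\lambda m/8\rfloor$, and create $2r$ *reserve slots* of size $1/3$ in the free capacity.

*Medium items.* Cut the medium items, heaviest first, into batches of $r$; the last batch may be smaller. Replace each medium item with a slot whose size is the least weight in its batch. Put the first batch in reserve slots, and each later batch in the slots of the preceding batch. At least $r$ reserve slots stay empty.

There are at most $m/\eta$ medium items, so there are $O(1)$ slot sizes, all greater than $\eta$. The multiset of slot sizes in a knapsack, which we call its *pattern*, therefore takes $O(1)$ values.

*Large items.* A knapsack without slots becomes a pair knapsack. A knapsack with slots and at most one large item receives one more slot, equal to the capacity its pattern leaves unused.

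Every other knapsack has slots and two large items, of weights $x\ge x'$. Classify these knapsacks into families by their pattern and by $\lfloor x/\eta\rfloor$. Let $F=O(1)$ bound the number of families, and let $r'=\lfloor\eta r/(2F)\rfloor=\Omega(m)$.

Consider a family whose pattern has total size $\sigma>\eta$. Sort its knapsacks by increasing $x$ and cut them into batches of $r'$. Fewer than $r'$ knapsacks are left over; these keep their large items and become pair knapsacks. Move the heavier large items of each batch to the next batch, cyclically, one per knapsack.

- In a batch other than the first, let $x_0$ be its least original value of $x$. Add slots of sizes $x_0$ and $1-\sigma-x_0$ to each knapsack. The arriving item weighs at most $x_0$. The item that stays weighs $x'\le1-\sigma-x\le1-\sigma-x_0$.
- The knapsacks of the first batch become pair knapsacks. Their two large items now weigh at most $x+\eta+x'\le1-\sigma+\eta<1$.

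At most $2r'F$ knapsacks lose their slots by becoming pair knapsacks, so at most $2r'F/\eta\le r$ slots are lost. Each lost slot either displaces one medium item or was empty. The surviving empty reserve slots are therefore enough for the displaced items.

Each family has at most $m/r'=O(1)$ batches. Hence the layout is described by $O(1)$ item weights and $O(1)$ integers between 0 and $m$. List all such descriptions that define a layout. ∎

**Definition 6.** Consider a layout with $m_2$ pair knapsacks, and let $u_t$ be its number of slots of size at least $w_t$. For $H\subseteq K$ and $q\ge0$, define the *linear program* (LP)

$$
\begin{aligned}
\textbf{Layout-LP:}\qquad\max\ \ & p(z)\\
\text{s.t.}\ \ & w(z)\le(1-\eta)m\\
& C_z(t)\le u_t+y_t && t\le n'\\
& y_t+y_{t'}\le2m_2 && t,t'\le n',\ w_t+w_{t'}>1\\
& 0\le y_1\le\dots\le y_{n'}\le2m_2\\
& z_l=1 && l\in H\\
& z_l=0 && l\notin H,\ p_l>q\\
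& z\in[0,1]^K.
\end{aligned}
$$

The variable $y_t$ counts the selected items among $1,\dots,t$ that go to pair knapsacks.

**Lemma 5.** *If $(z,y)$ is feasible for Layout-LP and $T\subseteq K$ has $C_T(t)\le C_z(t)$ for all $t$, then $T$ can be packed in polynomial time.*

*Proof of Lemma 5:* Process the non-tiny items of $T$ in index order. Put each in any empty slot that is large enough, or set it aside if there is none.

If item $t$ is set aside, all $u_t$ slots of size at least $w_t$ hold earlier items. So at most $C_T(t)-u_t\le y_t$ of the items $1,\dots,t$ are set aside. By Lemma 2, the items set aside fit in the pair knapsacks. Summation by parts gives $w(T)\le w(z)\le(1-\eta)m$, so Lemma 1 places the tiny items. ∎

Let $d=\lfloor\log_{1+\epsilon}n\rfloor+2$.

**Lemma 6.** *Let $z\in[0,1]^K$ be supported on groups of reward at most $q$. One can find in polynomial time a subset $T$ of the support with $C_T(t)\le C_z(t)$ for all $t$ and $p(T)\ge p(z)/(1+\epsilon)-dq$.*

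*Proof of Lemma 6:* Discard every group that has an item $t$ with $C_z(t)<1$. These groups have total $z$-value below 1, so this loses at most $q$.

For $i=0,\dots,d-2$, let $t_i$ be the last index with $C_z(t_i)<(1+\epsilon)^{i+1}$. On the remaining support, maximize $p(z')$ subject to $0\le z'\le1$ and $C_{z'}(t_i)\le(1+\epsilon)^i$ for all $i$. The restriction of $z/(1+\epsilon)$ is feasible. A basic optimal solution has at most $d-1$ fractional entries, and rounding them down gives a set $T$ with the claimed reward.

If $C_z(t)<1$, then $C_T(t)=0$. Otherwise $(1+\epsilon)^i\le C_z(t)<(1+\epsilon)^{i+1}$ for some $i$. Then $t\le t_i$, so $C_T(t)\le(1+\epsilon)^i\le C_z(t)$. ∎

> **Algorithm 3: LP based algorithm**, with input $H\subseteq K$
>
> For each layout of Lemma 4 and each $q\in\{0\}\cup\{p_l:l\in K\}$ for which Layout-LP is feasible:
>
> 1. **Group selection:** solve Layout-LP, round the entries outside $H$ by Lemma 6, and add $H$.
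> 2. **Item assignment:** pack the result by Lemma 5.
>
> Return the best result.

Call a group **cheap** if its reward is at most $\epsilon v^*/d$. The set $S$ has at most $d/\epsilon=O(\log n)$ groups that are not cheap.

**Lemma 7.** *If $T$ is roomy and $H$ is the set of its groups that are not cheap, then Algorithm 3 returns a reward of at least $p(T)-2\epsilon v^*$.*

*Proof of Lemma 7:* Take a listed layout to which $T$ conforms, and let $q$ be the largest cheap reward, or 0 if there is none. Since $T$ is roomy, $w(T)\le(1-\lambda/12)m\le(1-\eta)m$. Together with Lemma 2, this shows that $z=T$ is feasible for Layout-LP. By Lemma 6 the reward returned is at least $p(T)/(1+\epsilon)-dq\ge p(T)-2\epsilon v^*$. ∎

## 6 Quasi-Polynomial Time Approximation Algorithm for δ-GMKP

The next lemma identifies groups whose removal makes a set roomy.

**Lemma 8.** *Let $B$ be feasible, and let $Y$ be its longest prefix with $w(Y)\le(2/3-\gamma)m$.*

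*(i) If $B$ is not roomy, then $w(Y)>(2/3-\gamma)m-1$.*

*(ii) If $P\subseteq B$ has $w_Y(P)\ge\lambda m$, then $B\setminus P$ is roomy.*

*Proof of Lemma 8:* Fix an assignment of $B$. At least $\gamma m$ knapsacks hold items of $Y$ of total weight at most $2/3$, since otherwise $w(Y)>\frac23(1-\gamma)m$. Mark $r=\lceil\lambda m/4\rceil\le\lambda m/3$ of these knapsacks.

(i) If $Y$ contains all items of $B$, the marked knapsacks show that $B$ is roomy. Otherwise the bound follows from the maximality of $Y$.

(ii) Remove $P$. Its items in $Y$ leave holes in the unmarked knapsacks, of total size at least $\lambda m-r\ge2r$. Each hole is at least as large as every item of $B$ outside $Y$.

Move the items outside $Y$ from the marked knapsacks into these holes, heaviest first. Suppose one of them fits in no hole. Then every hole already holds an item at least as heavy, and so is more than half full. This is impossible, because the items being moved weigh at most $r$ in total. After the move, each marked knapsack has load at most $2/3$. ∎

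> **Algorithm 4: Quasi-polynomial time approximation algorithm**
>
> If $m<m_0$, use Lemma 11. Otherwise run Algorithm 1, and run Algorithm 3 on every $H$ with $|H|\le d/\epsilon$. Return the best result.

**Theorem 1.** *For fixed $0<\delta\le2/3$ and $\epsilon$, Algorithm 4 (i) is an $\big(\frac a{a+1}-2\epsilon\big)$-approximation algorithm for δ-GMKP, and (ii) runs in time $n^{O(\log n)}$ times a polynomial in the input size. (iii) Achieving any ratio above $\frac a{a+1}$ is $\mathcal{NP}$-hard.*

*Proof of Theorem 1:* (i) Lemma 11 covers $m<m_0$. For larger $m$, by Lemma 7 it suffices to find $T\subseteq S$ with $p(T)\ge\frac a{a+1}v^*$ that is roomy or has at most $a$ groups. If $S$ is roomy, take $T=S$. Otherwise apply Lemma 8 with $B=S$.

- Suppose at least $a$ groups have $w_Y\ge\lambda m$. Partition $S$ into $a$ such singletons and the rest, and remove the part of least reward. Removing a singleton leaves a roomy set. Removing the rest leaves $a$ groups.
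- Otherwise, since $(a-1)\delta\le2/3-\delta$, the groups with $w_Y<\lambda m$ have total $w_Y$ at least $(\delta-\gamma)m-1\ge2(a+1)\lambda m$. They contain $a+1$ disjoint bundles with $w_Y\ge\lambda m$ each. Removing the bundle of least reward leaves a roomy set.

In both cases at most $v^*/(a+1)$ is removed.

(ii) There are $n^{O(\log n)}$ sets $H$, and each call takes polynomial time.

(iii) See Appendix A. ∎

## 7 Polynomial Time Approximation Algorithm for δ-GMKP

The only step of Algorithm 4 that is not polynomial is the search for $H$. We restrict it to short lists produced by the DP.

> **Algorithm 5: Polynomial time approximation algorithm**
>
> If $m<m_0$, use Lemma 11. Otherwise run Algorithms 1 and 2. Then go through every choice of
>
> - a grid;
> - a set $K'$ consisting of all groups with rewards in some interval;
> - profiles $\pi^1,\dots,\pi^r$, where $0\le r<\lceil1/\epsilon\rceil$ and each last coordinate is at most $d/\epsilon$.
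>
> For each choice:
>
> 1. Compute $U_i=\mathrm{Best}\big(K'\setminus(U_1\cup\dots\cup U_{i-1}),\pi^i\big)$ for $i=1,\dots,r$. Skip the choice if one of these sets does not exist.
> 2. Run Algorithm 3 on every $H$ made of a subset of $U_1\cup\dots\cup U_r$ and at most $b+D/\epsilon$ further groups.
>
> Return the best result.

For the analysis, let $m'=\lfloor(1-\gamma)m\rfloor-1$, so that $m'\ge(1-2\gamma)m$. If $S$ fits in $m'$ knapsacks, Lemma 3 with $z=T=S$ shows that Algorithm 2 returns $v^*$. We therefore assume that it does not.

**Definition 7.** Let $X$ be the shortest prefix of $S$ that does not fit in $m'$ knapsacks. A group of $S$ is **blocking** if it has $w_X\ge\lambda m$.

The set $X$ needs exactly $m'+1$ knapsacks, and in such a packing any two loads add up to more than 1. Thus

$$
\Phi(X)\le(1-\gamma)m\qquad\text{and}\qquad w(X)>(1/2-\gamma)m. \tag{3}
$$

**Lemma 9.** *Every $P\subseteq S$ satisfies $\Phi(S\setminus P)\le m-\gamma\,w_X(P)/4$. In particular, if $w_X(P)\ge\lambda m$, then Algorithm 2 returns at least $v^*-p(P)$.*

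*Proof of Lemma 9:* Let $f\in\mathcal F$. If $f(S)\le(1-\gamma/2)m$, the bound holds for $f$ because $w_X(P)\le m$.

Otherwise, by (3), the items of $S$ outside $X$ have value above $\gamma m/2$. They weigh at most $m$, so one of them has $f(w_j)/w_j>\gamma/2$. By (1), every item of $X$ has $f(w_j)/w_j\ge\gamma/4$. Hence $f(S\setminus P)=f(S)-f(P)\le m-\gamma w_X(P)/4$.

The last claim follows from Lemma 3, since $\gamma\lambda/4\ge4\eta$. ∎

When there are few blocking groups, removing one also makes space for additional groups. The next lemma measures this space.

**Lemma 10.** *Suppose that $b+1\le a$, that there are exactly $b$ blocking groups $l_1,\dots,l_b$, and that the other groups of $S$ have total $w_X<2(a+1)\lambda m$. Then there are $\theta_1,\dots,\theta_b\in[0,1]$ with $\sum_i\theta_i\ge1-2\epsilon$ such that, for every set $A\subseteq S$ of non-blocking groups and every $i$,*

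$$
\Phi\big(S-\{l_i\}+\theta_iA\big)\le(1-4\eta)m.
$$

*Proof of Lemma 10:* Let $s$ be the weight of the last item of $X$. The hypotheses give

$$
w(X)\le(b\delta+\gamma)m\le(2/3-\delta+\gamma)m\le\tfrac23m'.
$$

If $s\le1/3$, Lemma 1 would add the last item to a packing of the rest of $X$ in $m'$ knapsacks. Hence $s>1/3$.

Fix an assignment of $S$. Call a knapsack *loose* if its items from $X$ weigh at most $1-s$. We first bound the number of loose knapsacks.

Since all its items are heavier than $1/3$, $X$ violates one of the inequalities (2) for $r=m'$, while $X$ without its last item satisfies it. The last item therefore has coefficient at least 1 in this inequality. Add a copy of that item to the items of $X$ in every loose knapsack. As in the proof of Lemma 2, each knapsack still contributes at most 2 to the left-hand side. So there are at most $2(m-m')\le4\gamma m$ loose knapsacks.

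Let $f\in\mathcal F$. In a knapsack that is not loose, the items outside $X$ weigh less than $s$ in total, so they have value at most $f(s)$. In a loose knapsack they have value at most $2f(s)/s\le6f(s)$, by (1). The non-blocking groups have fewer than $6(a+1)\lambda m=\epsilon\gamma m/24$ items in $X$, each of value at most 1. Therefore

$$
f(A)\le(1+20\gamma)\,m\,f(s)+\epsilon\gamma m/24. \tag{4}
$$

Let $n_i$ be the number of items of $l_i$ in $X$, and set

$$
\theta_i=\frac{(1-\epsilon)\,n_i}{(1+20\gamma)m}.
$$

The condition $b+1\le a$ forces $\delta\le1/6$. Thus $\lambda m\le n_i\le3\delta m\le m$, and $\theta_i\le1$. Since $|X|>m'$, we have $\sum_in_i\ge(1-3\gamma)m$. It follows that $\sum_i\theta_i\ge(1-\epsilon)(1-23\gamma)\ge1-2\epsilon$.

We have two bounds on $f(S\setminus\{l_i\})$. It is at most $m-n_if(s)$, and by Lemma 9 it is at most $m-\gamma n_i/12$. Combine them with weights $1-\epsilon$ and $\epsilon$, and add $\theta_i$ times (4). The terms in $f(s)$ cancel, leaving

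$$
f\big(S-\{l_i\}+\theta_iA\big)\le m-\frac{\epsilon\gamma n_i}{12}+\frac{\epsilon\gamma n_i}{24}\le m-\frac{\epsilon\gamma\lambda m}{24}=(1-4\eta)m.\qquad∎
$$

**Theorem 2.** *For fixed $0<\delta\le2/3$ and $\epsilon$, Algorithm 5 (i) is a $\big(\frac\kappa{\kappa+1}-3\epsilon\big)$-approximation algorithm for δ-GMKP, and (ii) runs in polynomial time. (iii) Under ETH, no polynomial time algorithm achieves a constant ratio above $\frac\kappa{\kappa+1}$.*

*Proof of Theorem 2:* (i) Lemma 11 covers $m<m_0$, so let $m\ge m_0$. Let $v$ be the reward returned.

Suppose the non-blocking groups have total $w_X\ge2(a+1)\lambda m$. Then they contain $a+1$ disjoint bundles with $w_X\ge\lambda m$ each, and Lemma 9 gives $v\ge\frac a{a+1}v^*$.

Otherwise, by (3), the blocking groups have total $w_X>(1/2-2\gamma)m>(b-1)\delta m$, so there are at least $b$ of them. If there are at least $\kappa$, partition $S$ into $\kappa$ blocking singletons and the rest, and remove the part of least reward. Lemma 9 applies if this part is a singleton, and Algorithm 1 applies if it is the rest. Either way $v\ge\frac\kappa{\kappa+1}v^*$.

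In the remaining case there are exactly $b$ blocking groups $l_1,\dots,l_b$, and $\kappa=b+1\le a$. The hypotheses of Lemma 10 hold.

*Finding a substitute.* Fix an adapted grid. Let $K'$ be the set of groups that are not cheap and have reward at most $\epsilon v^*/D$. Let $A_1$ be the set of non-blocking groups in $S\cap K'$, and define

$$
U_i=\mathrm{Best}\big(K'\setminus(U_1\cup\dots\cup U_{i-1}),\ \pi(A_i)\big),\qquad A_{i+1}=A_i\setminus U_i.
$$

The set $A_i$ is itself a candidate for $U_i$. Hence $U_i$ exists, $p(U_i)\ge p(A_i)$, and $|U_i|=|A_i|\le d/\epsilon$.

The sets $U_i$ are disjoint, so some $0\le r<\lceil1/\epsilon\rceil$ has $p(U_{r+1}\cap S)\le\epsilon v^*$. Put $A=A_{r+1}$ and $A'=U_{r+1}\setminus S$. Then

$$
A'\cap S=\emptyset,\qquad\pi(A')\le\pi(A),\qquad p(A')\ge p(A)-\epsilon v^*,\qquad A_1\setminus A\subseteq U_1\cup\dots\cup U_r. \tag{5}
$$

Let $R=S\setminus(A\cup\{l_1,\dots,l_b\})$, so that $v^*=\sum_ip_{l_i}+p(A)+p(R)$.

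*Removing a blocking group.* For each $i$, maximize $p(z')$ over $z'\in[0,1]^{A'}$ subject to $\pi(z')\le\theta_i\pi(A)$. The vector $\theta_iA'$ is feasible. A basic optimal solution has at most $D$ fractional entries, each of reward at most $\epsilon v^*/D$. Rounding down gives $A''\subseteq A'$ with $\pi(A'')\le\theta_i\pi(A)$ and $p(A'')\ge\theta_ip(A)-2\epsilon v^*$.

By Lemma 10, we can apply Lemma 3 with $z=S-\{l_i\}+\theta_iA$ and $T=(S\setminus\{l_i\})\cup A''$. This gives

$$
v\ge v^*-p_{l_i}+\theta_i\,p(A)-2\epsilon v^*,\qquad i=1,\dots,b. \tag{6}
$$

*Keeping all blocking groups.* Let $B=S\setminus A$. We claim that some $T\subseteq B$ with $p(T)\ge p(B)-p(R)/2$ is roomy or has at most $a$ groups. This is clear if $B$ is roomy. Otherwise, with $Y$ as in Lemma 8,

$$
w_Y(R)\ge(2/3-\gamma-b\delta)m-1\ge(\delta-\gamma)m-1\ge4\lambda m.
$$

- If some $l\in R$ has $w_Y\ge\lambda m$, take the better of $B\setminus\{l\}$ and $\{l_1,\dots,l_b,l\}$. The first is roomy, and the second has at most $a$ groups. They omit disjoint subsets of $R$.
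- Otherwise $R$ contains two disjoint bundles with $w_Y\ge\lambda m$ each. Removing the one of smaller reward leaves a roomy set.

This proves the claim. If $T$ has at most $a$ groups, Algorithm 1 packs it.

If $T$ is roomy, let $H$ be the set of its groups that are not cheap. At most $b$ of them are blocking, and at most $D/\epsilon$ have reward above $\epsilon v^*/D$. All others lie in $A_1\setminus A$. By (5), Algorithm 5 tries this $H$, so Lemma 7 applies. In both cases

$$
v\ge v^*-p(A)-p(R)/2-2\epsilon v^*. \tag{7}
$$

*Combining the bounds.* Add the $b$ inequalities (6) and twice (7). Using $\sum_i\theta_i\ge1-2\epsilon$,

$$
(b+2)v\ \ge\ (b+2)v^*-\Big[\sum_ip_{l_i}+p(A)+p(R)\Big]-(2b+6)\epsilon v^*\ =\ (b+1)v^*-(2b+6)\epsilon v^*.
$$

Since $\kappa=b+1$, this gives $v\ge\big(\frac\kappa{\kappa+1}-3\epsilon\big)v^*$.

(ii) There are $n^{O(1)}$ choices of grid, $K'$ and profiles. For each, $|U_1\cup\dots\cup U_r|\le d/\epsilon^2=O(\log n)$, so only $n^{O(1)}$ sets $H$ are tried.

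(iii) If $\kappa=a$, this follows from Theorem 1(iii). For $\kappa=b+1$, see Appendix A. ∎

## 8 Special Cases of δ-GMKP

### 8.1 Few Knapsacks

Chen and Zhang (2018) study a fixed number of knapsacks in detail. We need only the following simple bound.

**Lemma 11.** *For $m<m_0$, there is a polynomial time $\big(\frac a{a+1}-\epsilon\big)$-approximation algorithm for δ-GMKP.*

*Proof of Lemma 11:* Let $x=1/(3(a+2))$. We first find $T\subseteq S$ with $w(T)\le(1-x)m$ and $p(T)\ge\frac a{a+1}v^*$. If $w(S)\le(1-x)m$, take $T=S$.

Otherwise form $a$ disjoint minimal subsets of $S$ of weight at least $xm$ each. Each weighs less than $(\delta+x)m$, so the rest of $S$ weighs more than $(1-x-a\delta-ax)m\ge xm$. Remove the part of least reward among these $a+1$ parts.

The set $T$ has at most $m/x=O(1)$ items heavier than $x$. Enumerate the groups containing them and the placement of these items. Among the groups with no item heavier than $x$, select by the knapsack approximation scheme of Ibarra and Kim (1975), keeping the total weight at most $(1-x)m$. Lemma 1 completes the assignment. For the correct guess, the reward is at least $(1-\epsilon)p(T)$. ∎

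### 8.2 Large and Small Values of δ

**Corollary 1.** *(i) For $1/12<\delta\le2/3$, the supremum of the polynomial time ratios for δ-GMKP is $a/(a+1)$, unless $\mathcal P=\mathcal{NP}$. (ii) For $\delta=1/12$ and for all $\delta\le1/18$, quasi-polynomial time achieves a strictly better constant ratio than polynomial time, unless ETH fails.*

*Proof of Corollary 1:* We have $\frac1{6\delta}-2<a-b\le\frac1{6\delta}$. For $\delta>1/12$ this gives $a\le b+1$, so $\kappa=a$. For $\delta\le1/18$ it gives $a\ge b+2$, so $\kappa<a$. At $\delta=1/12$ we have $a=8$ and $\kappa=7$. Now apply Theorems 1 and 2. ∎

## 9 Concluding Remarks

For equal knapsacks and groups weighing at most a fixed fraction $\delta\le2/3$ of the total capacity, a polynomial time algorithm that allows no overtime can limit its loss to a fraction arbitrarily close to $1/(\kappa+1)$ of the optimal reward. Under ETH it cannot guarantee a smaller loss. For $\delta>1/12$, the difficulty of assigning items explains all of this loss. For $\delta\le1/18$, selecting groups is the greater difficulty.

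Some assumption on the capacities is necessary. If they may differ, take the first construction in Appendix A, merge all groups into one, and add knapsacks of capacity $1/4$. These hold no item, yet they make the group an arbitrarily small fraction of the total capacity. No positive ratio is then possible unless $\mathcal P=\mathcal{NP}$.

The exponents in our running times grow quickly with $1/\epsilon$, and we make no claim that the algorithms are practical. Whether fast algorithms can reach the same ratios remains open.

## References

- R. Adany, M. Feldman, E. Haramaty, R. Khandekar, B. Schieber, R. Schwartz, H. Shachnai, and T. Tamir. All-or-nothing generalized assignment with application to scheduling advertising campaigns. *ACM Transactions on Algorithms*, 2016.
- E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 2008.
- F. Castillo-Zunino and P. Keskinocak. Bi-criteria multiple knapsack problem with grouped items. arXiv:2006.00322, 2020.
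- C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM Journal on Computing*, 2005.
- L. Chen and G. Zhang. Packing groups of items into multiple knapsacks. *ACM Transactions on Algorithms*, 2018.
- I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 2007.
- Y. Fairstein, A. Kulik, and H. Shachnai. Modular and submodular optimization with multiple knapsack constraints via fractional grouping. *ESA*, 2021. arXiv:2007.10470.
- U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 1996.
- S. Fekete and J. Schepers. New classes of fast lower bounds for bin packing problems. *Mathematical Programming*, 2001.
- W. Fernandez de la Vega and G. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. *Combinatorica*, 1981.
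- A. Frieze and M. Clarke. Approximation algorithms for the $m$-dimensional 0–1 knapsack problem: worst-case and probabilistic analyses. *European Journal of Operational Research*, 1984.
- M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.
- O. Ibarra and C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 1975.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.
- N. Karmarkar and R. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS*, 1982.

## Appendix A: Tight Examples

Apart from $\delta,a,b,m$, the symbols in each example are local to it.

### Examples for Theorem 1

In 3-Partition we are given positive integers $x_1,\dots,x_{3t}\le B$ with sum $tB$, and must decide whether they split into triples of sum $B$. This problem is $\mathcal{NP}$-hard (Garey and Johnson, 1979).

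Since $(a+1)\delta>2/3$, we can fix a rational $0<\xi\le1/12$ with $2/3+\xi<(a+1)\delta$. Choose an integer $Z=O(t)$ with $Z(2/3+\xi)+t\le(a+1)\delta Z$. Take $m=(a+1)Z+t$ knapsacks and $a+1$ groups of reward 1, where

- each group has $Z$ items of weight $2/3+\xi$;
- the first group also has items of weights $\frac13+\xi\,\frac{3x_i-B}{3B}$, for $i=1,\dots,3t$.

Each group weighs at most $\delta m$. The last $3t$ items weigh $t$ in total, and each is heavier than $1/3-\xi\ge1/4$. An item of weight $2/3+\xi$ therefore shares its knapsack with nothing.

All groups fit exactly when the last $3t$ items fit in $t$ knapsacks, that is, when the 3-Partition instance has a solution. In that case, an algorithm with ratio above $a/(a+1)$ must pack all groups. Such an algorithm decides 3-Partition. ∎

### Examples for Theorem 2

We show that a polynomial time algorithm with constant ratio $\alpha>(b+1)/(b+2)$ contradicts ETH. We use two known results.

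- ETH implies that 3-SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al., 2001).
- There is a constant $\epsilon_0>0$ and a polynomial time map from 3-SAT formulas with $\nu$ clauses to 3-SAT formulas with $\mu=\nu(\log\nu)^{O(1)}$ clauses, with the following property. Satisfiable formulas stay satisfiable. For an unsatisfiable formula, every assignment violates at least $\epsilon_0\mu$ clauses of its image (Dinur, 2007; Ben-Sasson and Sudan, 2008).

Fix $\zeta>0$ with $b+1+\zeta<\alpha(b+2)$, and an integer $t\ge1$ with $(1-\epsilon_0/2)^t\le\zeta$. Apply the map above. We may assume that $\mu$ is large.

**Tests.** Split the clauses into $h=\lceil\mu^{1/(2t+1)}\rceil$ blocks of at most $2\mu/h$ clauses each. A *test* is a $t$-tuple of blocks, so there are $L=h^t\ge b$ tests. An assignment *passes* a test if it satisfies all clauses in those blocks. In the unsatisfiable case, each assignment violates a clause in at least $\epsilon_0h/2$ blocks, so it passes at most $\zeta L$ tests.

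Create a *choice group* for each test and each assignment to the variables of that test that passes it. Number the literals of both signs $1,\dots,Q$, where $2\le Q\le6\mu$.

**Demands and supplies.** A *stage* is a set of one or two tests. Number the stages $1,\dots,E$, where $E\le L^2$. The *ranks* are the pairs $(e,q)$, with $1\le e\le E$ and $1\le q\le Q$, in lexicographic order, followed by one final rank. Let $u=2L(Q+1)$ and $Z=b\,u^{E+1}$.

Each rank has a *supply*, and each choice group has a *demand* at each rank.

- If stage $e$ is a single test, the supply at $(e,q)$ is $u^e(q+\frac12)$. The groups of that test have demand $u^eq$.
- If stage $e$ consists of tests $\tau<\tau'$, the supply at $(e,q)$ is $u^e(2q+\frac32)$. A group of $\tau$ that makes literal $q$ true, or a group of $\tau'$ that makes it false, has demand $u^e(q+1)$. The other groups of these two tests have demand $u^eq$.
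- A group whose test is not in stage $e$ keeps its demand from the preceding rank, starting from 0.
- At the final rank, the supply is $LZ$ and every demand is $Z$.

Supplies and demands are integers. They are nondecreasing in the rank, because those of stage $e$ never exceed $u^{e+1}$.

**Items.** Renumber the ranks $1,\dots,R$. Let $m=LZ+1$ and $\xi=1/(2mR)$.

- An *item of rank $r$* weighs $1/2-r\xi$. Give each choice group items so that its number of items of rank at most $r$ equals its demand at $r$. Each choice group has reward $1/L$.
- A *blocker of rank $r$* weighs $1/2+r\xi$. Create blockers so that the number of rank at most $r$ equals the supply at $r$. Divide these $LZ$ blockers equally among $b$ *blocker groups*, each of reward $(b+1)/b$.

A blocker group weighs at most $\frac{m-1}b\big(\frac12+\frac1{2m}\big)\le\frac m{2b}\le\delta m$. A choice group weighs at most $Z/2\le m/(2L)\le\delta m$. So this is a δ-GMKP instance.

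All weights exceed $1/3$, and no two blockers fit together. An item of rank $r$ fits beside a blocker exactly when the blocker has rank at most $r$.

**Satisfiable case.** Fix a satisfying assignment. Select all blocker groups and, for each test, the choice group that agrees with the assignment.

At rank $(e,q)$, the tests outside stage $e$ have total demand at most $Lu^{e-1}(Q+1)=u^e/2$. If the stage has two tests, at most one of their selected groups has the higher demand. Thus the total demand is at most the supply at every rank. Taking items by increasing rank, we can place each beside its own blocker. Hence $v^*\ge b+2$.

**Unsatisfiable case.** Consider any feasible set.

Suppose it contains all blocker groups. Only one knapsack has no blocker, so at each rank the total demand is at most the supply plus 2. Two selected groups of the same test would exceed the supply by at least $u^e/2>2$ in that test's stage $e$. The same holds for two selected groups of different tests that disagree on a variable, at the corresponding literal in their common stage $e$. The selected choice groups therefore belong to distinct tests and agree with one assignment. There are at most $\zeta L$ of them, so the reward is at most $b+1+\zeta$.

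Suppose instead that it omits $i\ge1$ blocker groups. The knapsacks hold at most $2m=2LZ+2$ items and blockers in total, so at most $L(1+i/b)+2/Z$ choice groups are selected. The reward is at most

$$
(b+1)\Big(1-\frac ib\Big)+1+\frac ib+\frac2{LZ}\ =\ b+2-i+\frac2{LZ}\ \le\ b+1+\zeta.
$$

**Size.** There are at most $L\,2^{6t\mu/h}$ choice groups, and $m=2^{O(L^2\log\mu)}$. The instance can therefore be written down in time

$$
2^{O(\mu^{2t/(2t+1)}\log\mu)}=2^{o(\nu)}.
$$

Since $b+1+\zeta<\alpha(b+2)$, a polynomial time $\alpha$-approximation algorithm distinguishes the two cases. It would decide 3-SAT in time $2^{o(\nu)}$, contradicting ETH. ∎
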